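\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,xspace}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\EL}{\ensuremath{\mathcal{E\!L}}\xspace}
\newcommand{\NP}{\textsc{NP}\xspace}
\newcommand{\NEE}{\textup{2-\textsc{NExpTime}}\xspace}
\newcommand{\nsq}{\not\sqsubseteq}
\newcommand{\At}{\mathsf{At}}
\newcommand{\Wd}{\mathsf{Wd}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\bc}{\mathsf{bc}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}

\title{Disunification in \EL is 2-NExpTime-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

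\begin{document}
\maketitle

\begin{abstract}
Disunification adds negative constraints to unification in Description
Logics. For the logic \EL, Baader, Borgwardt, and Morawska proved
\NP-completeness if every negative constraint has a ground side, or if only
local solutions are sought, and they left the general problem open. We
determine its exact complexity in their setting, in which solutions are ground
substitutions over a given finite signature and there is no TBox: the problem
is \NEE-complete. For the upper bound, we show that every solvable problem has
a solution of doubly exponential size. The lower bound holds already for
unification problems extended by a single dissubsumption between two
variables.
\end{abstract}

\section{Introduction}

Description logics (DLs) describe the notions of an application domain by
concept terms, which are compared by subsumption. The DL \EL has only
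conjunction, existential restriction, and the top concept. It is widely used
for large ontologies because subsumption can be tested in polynomial time.

Unification was proposed in~\cite{BaNa01} for finding concept terms that were
written differently but are meant to say the same. Consider
\begin{align*}
&\mathsf{Vehicle}\sqcap\exists\mathsf{part}.
 (\mathsf{Electric\_motor}\sqcap\exists\mathsf{position}.\mathsf{Rear}),\\
&\mathsf{Vehicle}\sqcap\exists\mathsf{part}.
 (\mathsf{Rear\_unit}\sqcap\mathsf{Motor}\sqcap
  \exists\mathsf{power}.\mathsf{Electricity}).
\end{align*}
These terms become equivalent if we replace $\mathsf{Electric\_motor}$ by
$\mathsf{Motor}\sqcap\exists\mathsf{power}.\mathsf{Electricity}$ and
$\mathsf{Rear\_unit}$ by $\exists\mathsf{position}.\mathsf{Rear}$. They also
become equivalent if both names are replaced by the conjunction of these two
definitions, which is surely not intended. In \emph{disunification}, the second
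unifier can be excluded by the negative constraint
\begin{equation}\label{eq:example}
\mathsf{Electric\_motor}\nsq^?\mathsf{Rear\_unit}.
\end{equation}

Unification in \EL is \NP-complete, since a solvable problem always has a
\emph{local} solution, assembled from the atoms of the input~\cite{BaMo10}.
Baader, Borgwardt, and Morawska~\cite{BBM16} showed that this property fails
for disunification. Their main theorem says that \emph{dismatching}, where each
dissubsumption has a side without variables, is nevertheless \NP-complete. It
does not cover constraints such as~\eqref{eq:example}, and they asked for the
decidability and complexity of the general problem.

In the present paper, we show that general disunification in \EL, as defined
in~\cite{BBM16}, is \NEE-complete. On the one hand, we prove that solutions of
doubly exponential size suffice. We describe a solution by a forest in which
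exponentially many marked nodes witness the dissubsumptions, and then shrink
the unmarked part of this forest. On the other hand, we encode tilings of a
torus of doubly exponential size. The encoding needs only one dissubsumption,
which has the form~\eqref{eq:example}. Thus, a single constraint outside the
scope of dismatching raises the complexity from \NP to \NEE. The signature is
part of the input, and we do not consider TBoxes.

Section~\ref{sec:sub} recalls the characterization of subsumption that we use.
Section~\ref{sec:disunif} defines disunification and relates solutions to
marked forests. The upper bound is shown in Section~\ref{sec:upper}, and the
lower bound, independently, in Section~\ref{sec:lower}. Related work, including
the origins of the techniques we use, is discussed in
Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

\section{Subsumption and dissubsumption in \EL}\label{sec:sub}

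\emph{Concept terms} are formed from concept names and $\top$ by conjunction
$C\sqcap D$ and existential restriction $\exists r.C$, where $r$ is a role
name. An interpretation assigns subsets of a domain to concept names and binary
relations to role names. It interprets $\top$ as the domain, $\sqcap$ as
intersection, and $\exists r.C$ as the set of elements with an $r$-successor
in~$C$. We write $C\sqsubseteq D$ if $C$ is contained in $D$ under every
interpretation, and $C\nsq D$ otherwise. Concept names and existential
restrictions are \emph{atoms}. Each term is a conjunction of its
\emph{top-level atoms}, with $\top$ as the empty conjunction.

\begin{lem}[\cite{BaMo10}]\label{lem:sub}
We have $C\sqsubseteq D$ iff each top-level atom of $D$ subsumes some top-level
atom of~$C$. For atoms, $C\sqsubseteq D$ holds iff they are the same concept
name, or $C=\exists r.C'$ and $D=\exists r.D'$ with $C'\sqsubseteq D'$.\qed
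\end{lem}

This yields a polynomial subsumption test. We view atoms as node-labelled
trees. A concept name is a single node, and $\exists r.C$ has a root
labelled~$r$ whose children are the top-level atoms of~$C$. A node also stands
for the atom formed by its subtree. For atoms $a,b$, we write $a\le b$, and say
that $a$ is \emph{below}~$b$, if $b\sqsubseteq a$. By Lemma~\ref{lem:sub}, this
holds iff $a$ and $b$ have the same label and each child of $a$ is below a
child of~$b$. Equivalently, there is a \emph{homomorphism} from $a$ to~$b$,
i.e., a map that preserves the root, the labels, and the child relation.

For an atom $a$ and a term $C$, we write $a\in C$ for $C\sqsubseteq a$. The
following consequences of Lemma~\ref{lem:sub} are used without further mention.
\begin{itemize}
\item $a\in C$ iff $a$ is below a top-level atom of~$C$. Hence
 $a\le b\in C$ implies $a\in C$, and $a\in C\sqcap D$ iff $a\in C$ or $a\in D$.
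\item $a\in\exists r.C$ iff $a$ has label $r$ and all its children are in~$C$.
\item $C\nsq D$ iff some top-level atom of $D$ is not in~$C$.
\end{itemize}

\section{Disunification}\label{sec:disunif}

We follow~\cite{BBM16}. Concept names are divided into \emph{variables} and
\emph{constants}, and terms without variables are \emph{ground}.

\begin{defi}
A \emph{disunification problem} consists of a finite signature $\Sigma$ and a
Boolean combination $\Gamma$ of subsumptions $C\sqsubseteq^?D$ over~$\Sigma$. A
\emph{solution} is a substitution $\sigma$ of ground terms over $\Sigma$ for
the variables that makes $\Gamma$ true when $C\sqsubseteq^?D$ is read as
$\sigma(C)\sqsubseteq\sigma(D)$. \emph{Disunification} is the problem of
deciding whether a solution exists. A negated subsumption is a
\emph{dissubsumption}, written $C\nsq^?D$.
\end{defi}

\subsection{Reduction to flat problems}\label{sec:flat}

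Here, a problem is called \emph{flat} if it is a conjunction of
dissubsumptions $X\nsq^?Y$ between variables and of subsumptions
$C_1\sqcap\dots\sqcap C_k\sqsubseteq^?D$ in which $C_1,\dots,C_k,D$ are concept
names or atoms $\exists r.X$ with a variable~$X$.

To bound the size of solutions, it is enough to consider flat problems. Given a
solution of~$\Gamma$, take the conjunction of the subsumptions in $\Gamma$ that
it satisfies and the negations of the others. Then abbreviate all subterms by
new variables, and split conjunctions on right-hand sides
(cf.~\cite[Section~3]{BBM16}). The result is a solvable flat problem of
polynomial size, and each of its solutions solves~$\Gamma$.

\subsection{Reduction to marked forests}

A \emph{state graph} is a finite directed graph $Q$ whose vertices, the
\emph{states}, are labelled by constants and role names. States labelled by
constants have no outgoing edges.

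\begin{defi}
A \emph{marked forest} over $Q$ is a finite forest in which every node carries
a state and the label of this state, and in which $Q$ has an edge from the
state of each node to the states of its children. Some nodes are
\emph{marked}, including all roots and all parents of marked nodes. Each marked
node $u$ comes with a set $F_u$ of states.

The forest is \emph{safe} if $u\not\le b$ whenever $u$ is marked and $b$ is a
node whose state belongs to~$F_u$. A \emph{variant} of it is a marked forest
over $Q$ that has the same marked nodes, with the same parents, states, and
sets~$F_u$.
\end{defi}

\begin{lem}\label{lem:forest}
Let $\Gamma$ be a solvable flat problem of size $n\ge2$, counting the
signature. There is a safe marked forest with at most $n^{n+1}$ marked nodes,
over a graph with at most $n2^n$ states, such that every safe variant $\Tc$ of
it yields a solution of $\Gamma$ of size $(|\Tc|+1)^2\cdot2^{O(n\log n)}$.
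\end{lem}
\begin{proof}
Let $\sigma$ be a solution, and let $\At$ consist of the variables and all
other atoms occurring in~$\Gamma$. The state of a ground atom $a$ over $\Sigma$
is the pair formed by its label and its \emph{type}
$\{C\in\At\mid a\in\sigma(C)\}$. Let $Q$ consist of the states of all such
atoms. There is an edge from $(\alpha,t)$ to $(\alpha',t')$ if $\alpha$ is a
role name and $X\in t'$ for all $\exists\alpha.X\in t$. For a variable $X$, let
$S_X$ be the set of non-variable atoms $D\in\At$ with
$\sigma(X)\sqsubseteq\sigma(D)$. If $\exists r.Z\in S_X$, then $\sigma(X)$ has
greater role depth than~$\sigma(Z)$. Hence this dependency between variables is
acyclic.

For each dissubsumption $X\nsq^?Y$, take a tree $a\in\sigma(Y)$ with
$a\notin\sigma(X)$, and mark its root with~$X$. Continue downwards as follows.
Suppose that $u\notin\sigma(X)$ has mark $X$ and label~$r$. For each
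$\exists r.Z\in S_X$, some child of $u$ is not in $\sigma(Z)$. Attach a new
copy of this child to~$u$, and mark it with~$Z$. Copying does not change any
atom up to equivalence. The marked nodes form at most $n$ trees with at most
$n$ levels and degree at most~$n$. Give each node its state, and, for $u$ with
mark~$X$, let $F_u$ consist of the states whose type contains~$X$. The forest
is safe, since $u\le b\in\sigma(X)$ would imply $u\in\sigma(X)$.

Now let $\Tc$ be a safe variant, and let $t(v)$ be the type in the state of a
node~$v$. By recursion along the acyclic dependency, define
\[
\gamma(X):=\bigsqcap_{v\text{ in }\Tc,\ X\in t(v)}v\ \sqcap
 \bigsqcap_{D\in S_X}\gamma(D).
\]
This substitution has the claimed size. It has the following two properties.
\begin{enumerate}
\item[(a)] \emph{If $C\in t(v)$, then $v\in\gamma(C)$.} This is immediate if
 $C$ is a variable or a constant. If $C=\exists r.X$, then $v$ has label~$r$,
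 and the types of its children contain~$X$.
\item[(b)] \emph{If $C,E\in\At$, $E$ is not a variable, and
 $\sigma(C)\sqsubseteq\sigma(E)$, then $\gamma(C)\sqsubseteq\gamma(E)$.} If $C$
 is a variable, then $E\in S_C$. If it is a constant, then $C=E$. Otherwise,
 $C=\exists r.X$ and $E=\exists r.Y$ with $\sigma(X)\sqsubseteq\sigma(Y)$. Then
 $S_Y\subseteq S_X$, and every type containing $Y$ contains~$X$. Hence
 $\gamma(X)\sqsubseteq\gamma(Y)$.
\end{enumerate}

Consider a subsumption $C_1\sqcap\dots\sqcap C_k\sqsubseteq^?D$ of~$\Gamma$. A
top-level atom of $\gamma(D)$ is either a node $v$ with $D\in t(v)$, or of the
form $\gamma(E)$ for a non-variable $E\in\At$ with
$\sigma(D)\sqsubseteq\sigma(E)$. Since $\sigma$ is a solution, there is an $i$
with $C_i\in t(v)$ or $\sigma(C_i)\sqsubseteq\sigma(E)$, respectively. By (a)
and~(b), $\gamma$ solves the subsumption.

Finally, we show by induction from the leaves that $u\notin\gamma(X)$ if $u$
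has mark~$X$. By safety, $u$ is below no node $v$ with $X\in t(v)$. In
particular, $X\notin t(u)$, so that $u$ is not a constant from~$S_X$. If $u$
has label $r$ and $\exists r.Z\in S_X$, then $u$ has a child with mark~$Z$, and
hence $u\not\le\exists r.\gamma(Z)$ by induction. This covers all top-level
atoms of~$\gamma(X)$. The root chosen for $X\nsq^?Y$ is therefore not in
$\gamma(X)$, while it is in $\gamma(Y)$ by~(a).
\end{proof}

\section{Constructing small solutions}\label{sec:upper}

We fix a state graph $Q$ with $M$ states and a safe marked forest with $K\ge1$
marked nodes. Our aim is a safe variant of size $2^{\poly(K+M)}$. We first make
all deep subtrees almost linear. Then we bound the number of leaves, the levels
at which the forest branches, and the lengths of its branches.

The \emph{level} $\lev(v)$ of a node is its distance from its root. Marked
nodes have levels less than~$K$. Thus, a homomorphism from a marked node to any
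node adds the same \emph{shift} $s>-K$ to all levels. A node is
\emph{branching} if it has at least two children. A \emph{pruning} of a node is
obtained from its subtree by deleting some proper subtrees.

Let $\Wd(a)$ be the set of words of labels read along downward paths that start
with~$a$. We call $a$ \emph{linear} if $\Wd(a)$ consists of the nonempty
prefixes of one word. We call it \emph{thin} if it is linear or $\Wd(a)$
consists of the nonempty prefixes of two words $xc,xd$, where $c\neq d$ are
labels. All other nodes are \emph{thick}. A \emph{fork} is a thin, nonlinear
tree with two leaves.

\begin{lem}\label{lem:thin}
A node $a$ is thick iff $\Wd(a)$ contains words $xc,xd,xy$, where $c\ne d$ are
labels and $y$ is a third label or a two-letter word beginning with~$d$. Every
thin node has an equivalent pruning that is a path or a fork.
\end{lem}
\begin{proof}
A thin node has no such triple. If $a$ is thick, let $x$ be the shortest word
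with two extensions $xc,xd$ in $\Wd(a)$. Some word of $\Wd(a)$ is a prefix of
neither. It must extend~$x$, which gives the triple, possibly after exchanging
$c$ and~$d$.

A linear node is equivalent to a longest path in it. If $a$ is thin with
maximal words $xc,xd$, choose paths for these two words that share as many
nodes as possible, say those up to depth~$k$. They form a fork. Map all nodes
up to depth $k$ to its common part. A subtree rooted at depth $k+1$ cannot
contain the ends of paths for both $xc$ and~$xd$, and so it maps into one of
the two legs.
\end{proof}

Since $a\le b$ implies $\Wd(a)\subseteq\Wd(b)$, homomorphisms map thick nodes
to thick nodes and nonlinear nodes to nonlinear nodes. Both properties also
pass from a child to its parent.

\subsection{Bounding the levels of thick nodes}

Put $g:=2K^2+1$ and $J:=K+(K+1)g$.

\begin{lem}\label{lem:thick}
There is a safe variant in which all thick nodes have levels less than~$J$.
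\end{lem}
\begin{proof}
The \emph{region} of a marked node $u$ consists of the unmarked nodes whose
nearest marked ancestor is~$u$. For each region with a thick node, record the
greatest level of such a node. One of the $K+1$ intervals $[j,j+g)$ with
$j\in\{K,K+g,\dots,K+Kg\}$ contains no recorded level. Let $u_1,\dots,u_k$ be
the marked nodes whose recorded level is at least $j+g$, and put
\[
l_i:=j+iK,\qquad l_i':=j+g-iK .
\]
Then $j<l_i<l_i'<j+g\le J$.

The region of $u_i$ has a thick node at level $j+g$. Take three paths from it
for the words $xc,xd,xy$ of Lemma~\ref{lem:thin}, and extend them upwards
to~$u_i$. Replace the region by copies of these paths, with their states. All
three copies share exactly their nodes up to level~$l_i$, and the first two
share exactly their nodes up to level~$l_i'$. Let $a_i$ and $a_i'$ be the two
branching nodes, at levels $l_i$ and~$l_i'$. In the new region, $a_i$ is the
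deepest thick node and $a_i'$ is the deepest nonlinear node. This gives the
bound on the levels.

It remains to show safety. Each node of the new forest is below an old node
with the same state. Hence a marked node whose subtree has not changed causes
no violation. Any other marked node $u$ is equal to some $u_i$ or an ancestor
of it. Let $\theta$ be a homomorphism from $u$ to a node $b$ of the new forest,
with shift~$s$. The node $\theta(a_i)$ is thick and has level $l_i+s>j$. Thus
it lies in the new region of some~$u_{i'}$, as does its nonlinear descendant
$\theta(a_i')$. We obtain $l_i+s\le l_{i'}$ and $l_i'+s\le l_{i'}'$, that is,
$s\le-|i-i'|K$. Since $s>-K$, it follows that $i=i'$ and $s\le0$.

Consider the first level at which the new region of $u_i$ has two nodes with
different labels. These nodes are descendants of~$a_i$, and so their images lie
in the same region. This implies $s\ge0$. Hence $s=0$, and $b$ is the ancestor
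of $\theta(a_i)$ at the level of~$u$, which is~$u$. The state of $u$ is not in
$F_u$, because the old forest is safe.
\end{proof}

\subsection{Bounding the branching}

\begin{lem}\label{lem:leaves}
There is a safe variant with $2^{\poly(K)}$ leaves in which every subtree
rooted at level $J$ is a path or a fork.
\end{lem}
\begin{proof}
We start with the forest of Lemma~\ref{lem:thick}. Define the \emph{rank}
$\rho(a)$ to be $0$ if $a$ is thin, and one more than the greatest rank of a
child otherwise. Ranks are at most~$J$, and $a\le b$ implies
$\rho(a)\le\rho(b)$. For each node~$a$, fix a pruning with at most three
leaves, its \emph{core}. If $a$ is thin, the core is an equivalent path or
fork. If $a$ is thick, it consists of a path of $\rho(a)$ thick nodes and three
paths witnessing that the last of them is thick. In both cases it has
rank~$\rho(a)$. For nodes $a\not\le b$ with the same label, fix a child
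$c(a,b)$ of $a$ that is below no child of~$b$.

We define the \emph{active} nodes, the \emph{kept} nodes, and the
\emph{obligations} as the least sets closed under the following rules.
\begin{enumerate}
\item Marked nodes are active, and the nodes in the core of an active node are
 kept.
\item If $u$ is marked, $b$ is kept, and $u\not\le b$, then $(u,b)$ is an
 obligation.
\item If $(a,b)$ is an obligation, $a$ and $b$ have the same label, and
 $1\le\rho(a)\le\rho(b)$, then $c(a,b)$ is active, and $(c(a,b),b')$ is an
 obligation for every kept child $b'$ of~$b$.
\end{enumerate}
Parents of kept nodes are kept, so the kept nodes form a variant. We write
$\hat a$ for the node $a$ in this variant; clearly $\hat a\le a$.

Every obligation $(a,b)$ consists of an active and a kept node with
$a\not\le b$. We show $\hat a\not\le\hat b$ by induction on~$\rho(a)$. This is
trivial if the labels differ. If $\rho(a)=0$, it follows from $a\le\hat a$ and
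$\hat b\le b$. If $\rho(a)>\rho(b)$, then
$\rho(\hat a)=\rho(a)>\rho(\hat b)$. In the remaining case, it follows from
Rule~3 and the induction hypothesis. By Rule~2, the variant is safe.

An obligation $(a,b)$ is determined by~$b$, the marked node with which its
derivation starts, and the number of applications of Rule~3, which is at
most~$J$. So each $b$ is the second component of at most $K(J+1)$ obligations.
Let $n_i$ be the number of active nodes of rank at least~$i$. For $i\ge1$, a
kept node of rank at least $i$ has level less than $J$ and lies in the core of
an active node of rank at least~$i$. There are at most $3Jn_i$ such nodes. An
unmarked active node of rank at least $i-1$ has the form $c(a,b)$ with
$\rho(b)\ge\rho(a)\ge i$. Therefore
\[
n_{J+1}=0\qquad\text{and}\qquad n_{i-1}\le K+3JK(J+1)\,n_i .
\]
The variant thus has at most $3n_0\le2^{\poly(K)}$ leaves. Finally, we prune
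each of its subtrees at level $J$ to an equivalent path or fork.
\end{proof}

\begin{lem}\label{lem:branching}
There are $N,B\le2^{\poly(K)}$ and a safe variant with $N$ leaves in which all
marked nodes and all branching nodes have levels less than~$B$.
\end{lem}
\begin{proof}
Let $N$ be the number of leaves of the forest of Lemma~\ref{lem:leaves}, and
$B:=J+(N+1)(K+1)$. Suppose that some branching node has level at least~$B$. As
there are fewer than $N$ branching nodes, there is a $j\ge J$ with $j+K<B$ such
that none of them has its level in $[j,j+K]$. Each branching node at a greater
level belongs to a fork. Replace it by two copies, called \emph{twins}, one for
each leg. This keeps the number of leaves, turns forks into forks, and
decreases the sum of the levels of the branching nodes.

The old forest is obtained from the new one by identifying twins. Let $\theta$
be a homomorphism from a marked node $u$ to a node $b$ in the new forest. The
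parent of two twins has level at least $j+K$, and hence its image has level
greater than~$j$. A node at such a level has at most one child, or its two
children are twins. Thus $\theta$ maps twins to equal nodes or to twins. It
therefore induces a homomorphism in the old forest from $u$ to a node with the
state of~$b$. This shows that the new forest is safe. We repeat this step as
long as necessary.
\end{proof}

\subsection{Bounding the lengths of branches}

Let $\Tc$ be the forest of Lemma~\ref{lem:branching}, and number its
root-to-leaf \emph{branches} $1,\dots,N$. We consider variants that agree with
$\Tc$ on the levels $0,\dots,B$ and have no branching node at a level $\ge B$.
Their branches correspond to those of~$\Tc$. Branch $e$ is a walk in~$Q$, which
can be changed freely after position~$B$; positions are counted from~$0$. Let
$x_e$ be its word of labels. For a position $o\le B$ of this branch, the suffix
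of $x_e$ starting at $o$ is the \emph{tail} $(e,o)$. For each marked node $u$
that is linear in~$\Tc$, fix a longest branch $e$ through $u$ in~$\Tc$, and
call the tail $(e,\lev(u))$ the \emph{pattern} of~$u$.

Such a variant is \emph{good} if its tails satisfy the following conditions.
\begin{enumerate}
\item[(I)] If the tail $(e,o)$ occurs in branch $f$ starting at a position
 $i\le B$, then the same is true in~$\Tc$.
\item[(II)] No occurrence of the pattern of a node $u$ starts at a position
 whose state is in~$F_u$.
\end{enumerate}
The forest $\Tc$ itself is good, since a linear node is equivalent to its
longest path.

\begin{lem}\label{lem:good}
Every good variant $\Tc'$ is safe.
\end{lem}
\begin{proof}
Condition~(II) takes care of the marked nodes that are linear in~$\Tc$. Let $a$
be nonlinear in~$\Tc$. We show by induction from the leaves that, if $a\le b$
in~$\Tc'$, then $\lev(b)<B$ and $a\le b$ in~$\Tc$. The lemma then follows from
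the safety of~$\Tc$.

There are two tails starting at $a$ such that, in~$\Tc$, neither is a prefix of
the other. By~(I), this remains so in~$\Tc'$. Hence $b$ is nonlinear in~$\Tc'$,
and $\lev(b)<B$. Each child $a'$ of $a$ is, in~$\Tc'$, below a child $b'$
of~$b$. If $a'$ is nonlinear in~$\Tc$, induction gives $a'\le b'$ in~$\Tc$.
Otherwise, let $e$ be a longest branch through $a'$ in~$\Tc$. The tail
$(e,\lev(a'))$ occurs in $\Tc'$ starting at~$b'$. By~(I), it does so in~$\Tc$,
and again $a'\le b'$ in~$\Tc$.
\end{proof}

From now on, we fix a good variant for which $\sum_e|x_e|$ is minimal. Put
$D:=8N+9$ and $C:=(N+1)DM(K+1)$. There are at most $K$ patterns and $N$
branches. We can therefore choose successively
\begin{itemize}
\item $h=(B+1)C^i$ with $0\le i\le K$ such that no pattern has its length in
 $(h,Ch]$,
\item $S:=M(K+1)h$, and
\item $m\in\{0,DS,\dots,NDS\}$ such that no $x_e$ has its length in $(m,m+DS]$.
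\end{itemize}
Then $B<S$ and $m+DS\le Ch$. Patterns of length at most $h$ are \emph{short}.

The \emph{context} of a position is the longest suffix of a short pattern that
occurs starting at this position, or the empty word if there is none. Let $\Hc$
be the graph whose vertices are the pairs (state, context) of all positions in
all branches, with edges given by consecutive positions. It has at most
$M(Kh+1)\le S$ vertices, and its walks project to walks in~$Q$. Moreover,
\begin{equation}\label{eq:short}
\text{every walk in $\Hc$ satisfies (II) for the short patterns.}
\end{equation}
Indeed, if a suffix $z$ of a short pattern is read along a walk from
$(q,y)$, then $z$ is a prefix of~$y$. This is clear for $|z|=1$. For $z=cz'$
with $z'$ nonempty, the first edge of the walk comes from positions $i,i+1$ of
a branch. By induction, $z'$ occurs there at $i+1$. So $z$ occurs at~$i$ and is
a prefix of~$y$. A short pattern that is read from $(q,y)$ thus occurs in our
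variant at a position with state~$q$, which proves~\eqref{eq:short}.

A \emph{defect} is a word of length $2S$ that has no period $\le S$. An
occurrence of it in a word is \emph{inner} if at least $m+2S$ letters precede
it and at least $S$ letters follow it.

\begin{lem}\label{lem:defect}
No word $x_e$ has an inner defect.
\end{lem}
\begin{proof}
Suppose that the set $I$ of branches with an inner defect is not empty. Let
$e\in I$, with the defect starting at position~$p$, and view branch $e$ as a
walk in~$\Hc$. It repeats a vertex among the positions $p-S,\dots,p$, and
another among $p+2S-1,\dots,p+3S-1$. We obtain infinite walks
$\alpha\beta^t\gamma\delta^\omega$ in~$\Hc$, for all $t\ge0$, as follows. The
parts $\beta$ and $\delta$ are the two cycles, and have lengths between $1$
and~$S$. The part $\gamma$ lies between them; it contains the defect and has
length at most~$4S$. The part $\alpha$ consists of the first $m+S$ vertices of
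the branch, followed by a shortest connection to~$\beta$, so that
$|\alpha|\le m+2S$.

Choose $t$ with $m+8eS\le|\alpha\beta^t|<m+(8e+1)S$, and cut the walk to length
$m+(D-1)S$. Its defect lies in the interval $[m+8eS,\,m+(8e+5)S)$. We replace
each branch $e\in I$ by this walk. Since $|x_e|>m$, and hence $|x_e|>m+DS$,
the total length decreases. We obtain a contradiction by showing that the new
variant is good.

First let $e\in I$, and suppose that its new tail $(e,o)$ occurs in the new
branch $f$ at position $o+s$. Then $s>-S$, and the defect is mapped to an inner
defect of~$f$. Thus $f\in I$, and $s\le0$ because the two branches have the
same length. The image of the defect lies in
\[
[m+(8e-1)S,\ m+(8e+5)S).
\]
If $f>e$, this interval is contained in the part $\beta^t$ of branch~$f$. If
$f<e$, it is contained in the part $\delta^\omega$. Both have a period
$\le S$, and therefore $f=e$. If $s<0$, the tail and its defect have the period
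$-s<S$. Hence $s=0$. So the tail occurs only at its own place, which violates
neither (I) nor~(II).

It remains to consider a tail of a branch $e\notin I$ that occurs in a new
branch $f\in I$. If $|x_e|>m$, then the tail is longer than $m+(D-1)S$, which
is impossible. Thus $|x_e|\le m$. An occurrence starting at a position $\le B$
then lies within the first $m+S$ positions, which are unchanged. This
gives~(I). If the tail is a pattern, then it is short because $m\le Ch$, and
\eqref{eq:short} gives~(II).
\end{proof}

For $|x_e|>m$, the \emph{middle} of $x_e$ is obtained by deleting the first
$m+2S$ and the last $S$ letters. It has length at least $2S$ and contains no
defect. We use the theorem of Fine and Wilf~\cite{FiWi65}: a word with periods
$p,q$ and length at least $p+q-\gcd(p,q)$ has the period $\gcd(p,q)$. Two
consecutive factors of length $2S$ of the middle have least periods $p,q\le S$
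and overlap in $2S-1$ letters. The overlap, and hence both factors, have the
period $\gcd(p,q)$, so that $p=q$. Thus \emph{all factors of length $2S$ of the
middle have the same least period $p_e\le S$, and $p_e$ is a period of the
middle}.

\begin{lem}\label{lem:length}
Let $Z:=M^2\,M!\,S$ and $R:=m+2Z+6S$. Then $|x_e|\le(N+1)R$ for all~$e$.
\end{lem}
\begin{proof}
Otherwise, there is an $A\in\{0,R,\dots,NR\}$ such that no branch has its
length in $(A,A+R]$, while some branches are longer. We call these
\emph{tall}. Let $p=p_e$ for some tall~$e$, and let $I$ be the set of tall
branches $f$ with $p_f=p$.

For $f\in I$, the $Z+1$ positions that precede the last $A+S$ positions lie in
the middle of~$x_f$. They contain $M\cdot M!$ consecutive blocks of $Mp$ steps.
In each block, a state is repeated at a distance $cp$ with $1\le c\le M$. Some
$c$ is obtained for at least $M!$ blocks. Delete $M!/c$ of the corresponding
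cycles. The result is a walk in $Q$ whose word is $x_f$ with the middle
shortened by $M!\,p\le Z$ letters. A position $i$ of the new branch comes from
an old position $i^*$ with the same state. The difference $i^*-i$ is a multiple
of~$p$, and it is $0$ for $i\le B$. For branches outside $I$, we put $i^*=i$.

We claim that, if the new tail $(e,o)$ occurs in the new branch $f$ at~$i$,
then the old tail occurs in the old branch at~$i^*$. The new variant is then
good, contradicting minimality.

Suppose first that $e$ is not tall. Its tail is unchanged and has length at
most~$A$, and we may assume $f\in I$. If no deleted position follows~$i^*$, the
claim is obvious. Otherwise, at least $A+S$ positions follow~$i$, so the
occurrence does not extend beyond the middle. Either $i=i^*$, or both positions
lie in the middle and differ by a multiple of~$p$. The claim follows in both
cases.

Now suppose that $e$ is tall. Its new word is longer than $A+m+Z+6S$, and its
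new tail is longer than $A+Z+5S$. Hence $f$ is tall, and $i$ precedes all
deleted positions, so that $i^*=i$. Consider the factor at the positions
$[m+3S,m+5S)$ of the new word of~$e$. It lies in the middle, and since
$o<S$, the occurrence maps it into the middle of the new word of~$f$. Therefore
$p_e=p_f$. If $e,f\notin I$, nothing has changed. If $e,f\in I$, let $y$
consist of the first $p$ letters of this factor. Inserting $y^{M!}$ in front of
the factor and in front of its image restores both old words and preserves the
occurrence.
\end{proof}

The numbers $C,h,S,m,Z,R$ are all bounded by $2^{\poly(K+M)}$. By
Lemmas~\ref{lem:good} and~\ref{lem:length}, we have found a safe variant of
size $2^{\poly(K+M)}$. In Lemma~\ref{lem:forest}, both $K$ and $M$ are at most
exponential in the size of the problem (and if $K=0$, the forest is empty).
Together with Section~\ref{sec:flat}, this bounds the size of a smallest
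solution. Such a solution can be guessed and then checked using
Lemma~\ref{lem:sub}.

\begin{thm}\label{thm:upper}
Every solvable \EL-disunification problem of size $n$ has a solution of size
$2^{2^{\poly(n)}}$. In particular, disunification in \EL is in \NEE.\qed
\end{thm}

\section{Encoding tiling into disunification}\label{sec:lower}

An instance of the \emph{doubly exponential torus tiling problem} consists of a
finite set $\Dc$ of tiles, relations
$\mathsf{Hor},\mathsf{Ver}\subseteq\Dc^2$, a number $n$ in unary, and an
initial condition $d_0\dots d_{k-1}\in\Dc^*$ with $k\le n$. It asks for a map
$f\colon(\mathbb Z/2^{2^n}\mathbb Z)^2\to\Dc$ such that the tiles of
horizontally and vertically consecutive cells are in $\mathsf{Hor}$ and
$\mathsf{Ver}$, respectively, and $f(i,0)=d_i$ for $i<k$. This problem is
\NEE-hard under polynomial-time reductions, by~\cite[Theorem~6.1.2]{BGG97}
applied to machines with a doubly exponential time bound.

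We first turn an instance into the problem of colouring a tree of exponential
depth from the leaves upwards. We then express this problem by exponentially
many requirements, which can be compressed into polynomially many constraints.
The notation of Section~\ref{sec:upper} is no longer in force.

\subsection{From tilings to colouring strategies}

We may assume that $0$ and $1$ are tiles. Put $L:=2^{n+1}$ and
$\Omega:=\Dc^2$. The \emph{address} of a cell is the word in $\{0,1\}^L$ that
interleaves the binary digits of its coordinates, least significant digits
first. Equality and the successor relation on binary numbers are recognized by
automata of constant size. Hence we can construct in polynomial time a
nondeterministic finite automaton $\mathcal A$ over $\Omega$ that accepts
\begin{equation}\label{eq:word}
(d,d')\,(y_1,y_1')\dots(y_L,y_L'),
\end{equation}
for addresses $y,y'$, iff one of the following holds: $y=y'$ and $d\ne d'$;
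$y'$ is the horizontal or vertical successor of $y$ and $(d,d')$ is not in the
corresponding relation; or $y$ is the address of $(i,0)$ with $i<k$ and
$d\neq d_i$. Two \emph{tables} $f_1,f_2\colon\{0,1\}^L\to\Dc$ are \emph{valid}
if $\mathcal A$ accepts no word~\eqref{eq:word} with $d=f_1(y)$ and
$d'=f_2(y')$. Valid tables exist iff there is a tiling.

\paragraph{Gates.}
Validity can be checked by a network of gates on the levels $1,\dots,T$, where
$T:=L+3$; in this section, levels are counted from the bottom. Its
\emph{signals} are $1,2,3$ and the pairs in $\{1,2\}\times\Dc$. Put
$\Eq_i(d):=\{(i,d')\mid d'\ne d\}$ and
$\bc(d,d'):=\Eq_1(d)\cup\Eq_2(d')$. Each gate has two sets $\In,\Out$ of
signals, and children on the preceding level. The gates are the following, for
$i\in\{1,2\}$ and $b\in\{0,1\}$.
\begin{itemize}
\item On level $1$, the gate $\mathsf{guess}_i$ has $\In=\emptyset$ and
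 $\Out=\{i\}\times\Dc$. The gate $\mathsf{start}$ has $\In=\emptyset$ and
 $\Out=\{3\}$.
\item On level $2$, the gate $\mathsf{test}_i$ has the child
 $\mathsf{guess}_i$, $\In=\{i\}\times\Dc$, and $\Out=\{i\}$.
\item On each level $3,\dots,L+2$, the gate $\mathsf{sel}_{i,b}$ has
 $\In=\{i\}\cup\Eq_i(b)$ and $\Out=\{i\}$. Its child on level $2$ is
 $\mathsf{test}_i$; on higher levels, its children are $\mathsf{sel}_{i,0}$ and
 $\mathsf{sel}_{i,1}$.
\item On each level $2,\dots,L+2$, each transition $(q,(d,d'),q')$ of
 $\mathcal A$ is a gate with $\In=\{3\}\cup\bc(d,d')$ and $\Out=\{3\}$. On
 level~$2$, it has the child $\mathsf{start}$ if $q$ is initial, and no child
 otherwise. On higher levels, its children are the transitions into~$q$.
\item On level $T$, the \emph{root} has $\In=\{1,2,3\}$ and $\Out=\emptyset$.
 Its children are all $\mathsf{sel}_{i,b}$ and the transitions into final
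 states.
\end{itemize}
We unfold the network into a tree. The copies of $\mathsf{guess}_i$ then
correspond to addresses~$y$, where $y_j$ is the bit of the ancestor on level
$j+2$. Given tables $f_1,f_2$ and an input $x_1\dots x_T\in\Omega^T$, a gate on
level $\tau$ \emph{receives} the signals in $\bc(x_\tau)$ and those emitted by
its children. It \emph{fires} if it receives all signals in~$\In$. The copy $y$
of $\mathsf{guess}_i$ emits $(i,f_i(y))$. Any other gate except the root emits
its unique signal in $\Out$ if it fires, and nothing otherwise.

Note that $\Eq_i(d)\subseteq\bc(x)$ iff the $i$-th component of $x$ is~$d$.
Also, the gate $\mathsf{test}_i$ over the copy $y$ fires iff the $i$-th
component of $x_2$ is $f_i(y)$. Consequently, the root fires iff
$x_2\dots x_{L+2}$ is an accepted word~\eqref{eq:word} with $d=f_1(y)$ and
$d'=f_2(y')$. Hence \emph{the tables are valid iff the root never fires}. The
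letter $x_1$ plays no role.

\paragraph{Colours.}
Let $\Cc$ consist of a constant for each bit position of~$T$ and of
\emph{signal constants} $A_{s,0},A_{s,1},A_{s,2}$ for each signal~$s$. A
\emph{colour} is a subset of~$\Cc$. Its \emph{value} is the number encoded by
its bit constants. For $1\le\tau\le T$ and $x\in\Omega$, we define:
\begin{itemize}
\item $p(\tau,s)$ is the colour of value $T+1-\tau$ whose only signal constant
 is $A_{s,\,\tau\bmod3}$;
\item $U_\tau$ is the set of colours of value at most $T+1-\tau$ with at most
 one signal constant;
\item $U_\tau(x):=U_\tau\setminus\{p(\tau,s)\mid s\in\bc(x)\}$;
\item $M_\tau$ consists of the sets obtained by deleting at most one element
 from a $\subseteq$-maximal member of~$U_\tau$.
\end{itemize}
The colours $p(\tau,s)$ are maximal in~$U_\tau$. Thus $U_\tau(x)$ is closed
under subsets, and it includes $U_{\tau+1}$ if $\tau<T$. A maximal member of
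$U_\tau$ has one signal constant and at least one bit constant, so that
$\emptyset\notin M_\tau$. Its value is $T+1-\tau$, or results from this number
by clearing one bit and setting all lower bits. Hence $M_\tau$ can be listed in
polynomial time, given $\tau$ in binary.

We add to the network a \emph{blocker} $(\tau,q)$ on level~$\tau$, for
$0\le\tau<T$ and $q\in M_{\tau+1}$. Its only \emph{target} is~$q$. The targets
of a gate on level $\tau$ are the colours $p(\tau,s)$ with $s\in\In$ and
$p(\tau+1,s)$ with $s\in\Out$. Each gate or blocker $v$ on a level $\tau\ge1$
gets as additional children all blockers $(\tau-1,q)$ such that $q$ includes no
target of~$v$. For every $S\in U_\tau$, we then have
\begin{equation}\label{eq:target}
S\text{ includes a target of }v\quad\text{iff}\quad
S\not\subseteq q\text{ for all blocker children $(\tau-1,q)$ of $v$.}
\end{equation}
The direction from left to right is clear. If $S$ includes no target, extend it
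to a maximal $S'\in U_\tau$. Different targets have different signal constants,
so $S'$ includes at most one target. If it includes one, delete from $S'$ an
element of this target that is not in~$S$. This gives the required~$q$. Taking
$S=\emptyset$ shows that $v$ has at least one child.

Let $W$ be the tree obtained by unfolding the extended network from its root.
Its leaves are the copies of blockers on level~$0$.

\begin{defi}\label{def:strategy}
A \emph{strategy} assigns a colour $g(v,x_1\dots x_\tau)$ to each node $v$ of
$W$ on a level $\tau$ and each word $x_1\dots x_\tau\in\Omega^\tau$. A leaf
$(0,q)$ must get the colour~$q$. For $\tau\ge1$ and all children $v'$ of~$v$,
we require
\[
g(v,x_1\dots x_\tau)\in U_\tau(x_\tau)\qquad\text{and}\qquad
g(v,x_1\dots x_\tau)\not\subseteq g(v',x_1\dots x_{\tau-1}).
\]
\end{defi}

\begin{lem}\label{lem:strategy}
There is a strategy iff there are valid tables.
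\end{lem}
\begin{proof}
Given valid tables, colour each blocker with its target. A gate on level $\tau$
that emits $s$ gets the colour $p(\tau+1,s)$. A gate that does not fire gets
$p(\tau,s)$ for the first $s\in\In$, in a fixed order, that it does not
receive. This covers all gates, as the root never fires. The colour depends
only on $x_1\dots x_\tau$ and belongs to $U_\tau(x_\tau)$.
By~\eqref{eq:target}, it is not included in the colour of a blocker child. A
child that is a gate has a colour $p(\tau-1,s')$ or $p(\tau,s')$. Comparing
signal constants, we see that an inclusion is possible only if parent and child
have the same colour $p(\tau,s)$. But then the child emits a signal that the
parent does not receive, which is absurd.

Conversely, let $g$ be a strategy. By induction on the level
and~\eqref{eq:target}, the colour of each node includes one of its targets.
Fix~$x_1$, and choose $f_i(y)$ such that the colour of the copy $y$ of
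$\mathsf{guess}_i$ includes $p(2,(i,f_i(y)))$. For inputs beginning with~$x_1$,
we show by induction that a firing gate on level $\tau$ has a colour including
$p(\tau+1,s)$ for some $s\in\Out$; this $s$ is then the signal it emits.
Otherwise, its colour includes some $p(\tau,s)$ with $s\in\In$, and equals it
by maximality. The gate receives~$s$. If $s\in\bc(x_\tau)$, the colour is not
in $U_\tau(x_\tau)$. If a child emits~$s$, the colour is included in that of
the child. Both are impossible. Since the root has $\Out=\emptyset$, it never
fires.
\end{proof}

\subsection{Exponentially many requirements}

A \emph{requirement} $(\mathcal P,N)$ consists of a set $\mathcal P$ of concept
terms and a concept term~$N$. A substitution $\sigma$ \emph{meets} it if there
is a ground atom, called a \emph{witness}, that is in $\sigma(C)$ for all
$C\in\mathcal P$, but not in $\sigma(N)$. Using three role names $t,s_0,s_1$,
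we write
\[
\langle C,D\rangle:=\exists t.(\exists s_0.C\sqcap\exists s_1.D).
\]

\begin{lem}\label{lem:succinct}
Let $C_1,\dots,C_m,N$ be concept terms, and let $\varphi$ be a Boolean circuit
whose inputs include $z_1,\dots,z_m$. With each accepted input, associate the
requirement $(\{C_j\mid j\le m,\ z_j=1\},N)$. One can compute in polynomial
time a conjunction of subsumptions and one dissubsumption, using new symbols,
such that a substitution for the old variables meets all these requirements iff
it extends to a solution of the conjunction.
\end{lem}
\begin{proof}
Adding variables for the gates of~$\varphi$, replace it by a set of clauses
over $z_1,\dots,z_k$. Introduce a constant $E_c$ for each clause~$c$, and new
variables $Z,V$. For $j\le k$ and $b\in\{0,1\}$, put
\[
C_{j,b}:=\exists t.C'\sqcap
 \bigsqcap\{E_c\mid \text{setting $z_j=b$ does not satisfy }c\},
\]
where $C'=C_j$ if $j\le m$ and $b=1$, and $C'=Z$ otherwise. Define
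\begin{align*}
C^{[0]}&:=C, & C^{[i+1]}&:=\langle C^{[i]},C^{[i]}\rangle,\\
N_0&:=\exists t.N, &
N_{i+1}&:=\langle N_i,Z^{[i]}\rangle\sqcap\langle Z^{[i]},N_i\rangle .
\end{align*}
The constraints are
\[
Z^{[k]}\sqsubseteq^?V,\qquad
\langle C_{j,0}^{[j-1]},C_{j,1}^{[j-1]}\rangle^{[k-j]}\sqsubseteq^?V
\quad(1\le j\le k),\qquad N_k\nsq^?V.
\]
They have polynomial size when shared subterms are abbreviated by new
variables.

Let $\sigma$ be a solution. Suppose that $\sigma(Z^{[i+1]})\sqsubseteq D$ and
$\sigma(N_{i+1})\nsq D$ for a ground term~$D$. Take a top-level atom of $D$
that is not in $\sigma(N_{i+1})$. Its label is~$t$, and its children have the
form $\exists s_b.D'$ with $\sigma(Z^{[i]})\sqsubseteq D'$. Since it is in
neither conjunct of $\sigma(N_{i+1})$, it has children $\exists s_0.D_0$ and
$\exists s_1.D_1$ with $\sigma(N_i)\nsq D_0$ and $\sigma(N_i)\nsq D_1$.
Moreover, every subsumption $\langle G_0,G_1\rangle\sqsubseteq D$ implies
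$G_b\sqsubseteq D_b$. Given a satisfying assignment, start with $\sigma(V)$ and
descend in this way according to $z_k,\dots,z_1$. We reach a term $D$ with
$\sigma(C_{j,z_j})\sqsubseteq D$ for all $j$ and $\sigma(N_0)\nsq D$. Take a
top-level atom of $D$ that is not in $\sigma(N_0)$. It cannot be a
constant~$E_c$, since $c$ is satisfied. So its label is~$t$, and one of its
children is the desired witness.

Conversely, suppose that the requirements are met. For a satisfying assignment
$z$ with witness~$a_z$, put $D_z:=\exists t.a_z$. For any other assignment, put
$D_z:=E_c$ for a violated clause~$c$. Map $Z$ to the conjunction of all $a_z$
and all~$D_z$. Map $V$ to the complete binary
$\langle\cdot,\cdot\rangle$-tree that has $D_z$ at the end of the path
$z_k,\dots,z_1$. Then $\sigma(Z)\sqsubseteq D_z$,
$\sigma(C_{j,z_j})\sqsubseteq D_z$, and $\sigma(N_0)\nsq D_z$ hold for all~$z$.
The constraints follow by induction on the tree.
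\end{proof}

\subsection{Two dualities}

Put $H:=T+1$, and let $\ell$ be least with $2^\ell>H+T$. We use role names
$r_0,\dots,r_{\ell-1}$. For $0<h<2^\ell$, let $r(h):=r_k$, where $k$ is the
position of the lowest nonzero bit of~$h$. Put $P_0:=\Cc$, and let $P_h$
consist of the atoms with label $r(h)$ all of whose children belong
to~$P_{h-1}$. In an atom of~$P_h$, constants occur only at depth~$h$. Hence
\begin{equation}\label{eq:heights}
\text{an atom of $P_h$ that contains a constant is below no atom of $P_{h'}$
with $h'\neq h$.}
\end{equation}
This allows one variable to store atoms for exponentially many values of $h$
without interference.

A \emph{shape of height $h\ge1$} is a finite tree whose leaves all have depth
$h-1$. If its leaves are coloured, it denotes an atom of~$P_h$: nodes at depth
$d$ are labelled $r(h-d)$, and each leaf gets the constants of its colour as
children. In particular, $W$ denotes an atom of~$P_H$, where a leaf $(0,q)$ has
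the colour~$q$.

For a nonempty forest $\Fc$ of shapes of height~$h$, let $\partial\Fc$ be
obtained by adding a common root and deleting all leaves. This is again a shape
of height~$h$. If $\Fc$ is coloured, a colouring of $\partial\Fc$
\emph{escapes} $\Fc$ if the colour of each leaf is included in none of the
colours of its deleted children.

\begin{lem}\label{lem:escape}
An atom $a\in P_h$ is below no tree of the coloured forest $\Fc$ iff
$\partial\Fc\le a$ for some colouring of $\partial\Fc$ that escapes~$\Fc$.
\end{lem}
\begin{proof}
For $h=1$, both statements say that the set of children of $a$ is included in
no colour of~$\Fc$. For $h>1$, let $\Fc_i$ be the forest of immediate subtrees
of the $i$-th tree of~$\Fc$. The atom $a$ is not below this tree iff some child
of $a$ is below no tree of~$\Fc_i$. By induction, this holds iff
$\partial\Fc_i$, with some escaping colouring, is below a child of~$a$. The
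shapes $\partial\Fc_i$ are exactly the immediate subtrees of~$\partial\Fc$.
\end{proof}

Let $\Fc_0$ consist of the shape~$W$. For $1\le\tau\le T$, let $\Fc_\tau$
contain a tree $W_{\tau,x}$ for each $x\in\Omega$, consisting of a root whose
only child is a copy of $\partial\Fc_{\tau-1}$. These shapes have height
$H+\tau$. By induction, the leaves of $W_{\tau,x}$ correspond to the pairs
$(v,x_1\dots x_\tau)$ with $v$ on level $\tau$ of $W$ and $x_\tau=x$.
Definition~\ref{def:strategy} can thus be restated as follows.
\emph{A strategy is a sequence of colourings of $\Fc_1,\dots,\Fc_T$ in which
each $W_{\tau,x}$ uses only colours from $U_\tau(x)$, and the colouring of its
child escapes~$\Fc_{\tau-1}$.}

The second duality serves to force the atom $W$ into a variable. Consider the
extended network, before unfolding, as a graph in which level $\tau$ forms
\emph{layer} $\tau+1$ and the \emph{successors} of a vertex are its children.
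Let each layer $0,-1,-2,\dots$ be a copy of~$\Cc$. The successors of a blocker
$(0,q)$ are the elements of $q$ in layer~$0$. The successors of a constant are
all \emph{other} constants in the next lower layer. For a vertex $v$ in a layer
$\le h$, where $0\le h\le H$, define $[v]_h\in P_h$ by
\[
[v]_0:=v,\qquad
[v]_h:=\exists r(h).\bigsqcap_{v'\text{ successor of }v}[v']_{h-1}.
\]
Each $[v]_h$ contains a constant, since every vertex has a successor. For the
root~$v$, which is the only vertex of layer~$H$, we have $[v]_H=W$.

\begin{lem}\label{lem:dual}
For $a\in P_h$, we have $[v]_h\le a$ iff $a\not\le[v']_h$ for all successors
$v'$ of~$v$.
\end{lem}
\begin{proof}
For $h=0$, this says that a constant equals $v$ iff it differs from all other
constants. For $h>0$, we have $[v]_h\le a$ iff, for each successor~$v'$, some
child $a'$ of $a$ satisfies $[v']_{h-1}\le a'$. By induction, the last
inequality says that $a'$ is below no child of~$[v']_h$. Such an $a'$ exists
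iff $a\not\le[v']_h$.
\end{proof}

\subsection{The encoding}

We abbreviate $\bigsqcap_{k<\ell}\exists r_k.X$ by $\Diamond X$. For $j<\ell$
and $A\in\Cc$, we use variables $X_{j,0},X_{j,1},X_A$ with the constraints
\begin{equation}\label{eq:counter}
\begin{aligned}
\bigsqcap\Cc\ \sqcap\bigsqcap_{k>j}\exists r_k.X_{j,1}\sqcap
 \bigsqcap_{k<j}\exists r_k.X_{j,0}&\sqsubseteq^?X_{j,0},\\
\exists r_j.X_{j,0}\sqcap\bigsqcap_{k<j}\exists r_k.X_{j,1}
 &\sqsubseteq^?X_{j,1},\\
\bigsqcap(\Cc\setminus\{A\})\sqcap\Diamond X_A&\sqsubseteq^?X_A .
\end{aligned}
\end{equation}
Let $\mathcal X_h:=\{X_{j,b}\mid j<\ell,\ \text{bit $j$ of $h$ is $b$}\}$.

\begin{lem}\label{lem:counter}
Under any solution of~\eqref{eq:counter}, an atom that is in the images of all
variables of $\mathcal X_h$ belongs to~$P_h$, and no atom in the image of $X_A$
contains~$A$. There is a solution under which each atom of $P_h$ is in the
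images of all variables of~$\mathcal X_h$, and also in the image of $X_A$
unless it contains~$A$.
\end{lem}
\begin{proof}
The first statement follows by induction on the atom. A constant is possible
only if all bits of $h$ are~$0$. The label $r_k$ is possible only if bit $k$ is
$1$ and all lower bits are~$0$, and then the children are in the images of all
variables of~$\mathcal X_{h-1}$. The claim on $X_A$ is immediate.

For the second statement, first map all variables to~$\top$. Then replace,
$2^\ell$ times and simultaneously, the value of each variable by the value of
its left-hand side. By monotonicity, each new value is subsumed by the previous
one, so that every stage is a solution. By induction on~$h$, the atoms of $P_h$
are covered from stage $h+1$ on.
\end{proof}

Let $w$ be a polynomial bound on the sizes of the layers. For $1\le h\le H$,
list the vertices of layer $2h-H$ as $v_{h,1},\dots,v_{h,w}$, and the
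successors of $v_{h,i}$ as $v_{h,i,1},\dots,v_{h,i,w}$, with repetitions if
necessary. These lists can be computed in polynomial time from $h$ in binary.

\begin{defi}\label{def:encoding}
We use further variables $Y$, $Y_x$ for $x\in\Omega$, and $Y_{i,j}$ for
$1\le i,j\le w$. The encoding consists of~\eqref{eq:counter} and the following
subsumptions and requirements.
\begin{enumerate}
\item[(A)] \emph{Constructing $W$.}
 \begin{enumerate}
 \item[1.] $Y_{i,j}\sqsubseteq^?A$ for every successor $A$ of $v_{1,i,j}$.
 \item[2.] For $1\le h\le H$ and $1\le i\le w$, the requirement
  \[\Bigl(\mathcal X_h\cup\mathcal Y_{h,i},\
   \bigsqcap_{j\le w}\Diamond Y_{i,j}\Bigr).\]
  Here $\mathcal Y_{H,i}:=\{Y\}$. For $h<H$, the set $\mathcal Y_{h,i}$
  consists of all $Y_{i',j'}$ such that $v_{h,i}$ is a successor of
  $v_{h+1,i',j'}$.
 \end{enumerate}
\item[(B)] \emph{Colouring $W$.} For $1\le\tau\le T$ and $x\in\Omega$:
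 \begin{enumerate}
 \item[1.] the requirement $(\mathcal X_{H+\tau}\cup\{Y,Y_x\},\ \Diamond Y)$;
 \item[2.] for each colour $S\notin U_\tau(x)$, the requirement
  $(\mathcal X_{H+\tau}\cup\{X_A\mid A\in\Cc\setminus S\},\ Y_x)$.
 \end{enumerate}
\end{enumerate}
\end{defi}

Grouped by their second component, the requirements form polynomially many
families. In each family, the first component can be computed in polynomial
time from the parameters $h$, or $\tau$ and~$S$, whose admissibility can also
be checked in polynomial time. So each family is described by a circuit that
takes these parameters as additional inputs and can be constructed in
polynomial time. Applying Lemma~\ref{lem:succinct} to each family, with
separate new variables, we obtain in polynomial time a conjunction $\Gamma$ of
subsumptions and dissubsumptions.

\subsection{Soundness}

\begin{lem}\label{lem:sound}
If $\Gamma$ has a solution~$\sigma$, then there is a strategy.
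\end{lem}
\begin{proof}
We first show by induction on $h=1,\dots,H$ that
\begin{equation}\label{eq:inv}
[v']_{h-1}\in\sigma(Y_{i,j})\quad\text{for all $i,j$ and all successors $v'$
of $v_{h,i,j}$.}
\end{equation}
For $h=1$, this is~(A1). Assume~\eqref{eq:inv} for~$h$, and let $a$ be a
witness for (A2) with the parameters $h,i$. By Lemma~\ref{lem:counter},
$a\in P_h$. For each~$j$, some child $a'$ of $a$ is not in $\sigma(Y_{i,j})$.
By~\eqref{eq:inv} and Lemma~\ref{lem:dual}, we have
$[v_{h,i,j}]_{h-1}\le a'$. Hence $[v_{h,i}]_h\le a$, and $[v_{h,i}]_h$ is in
the images of all variables of~$\mathcal Y_{h,i}$. For $h<H$, this
proves~\eqref{eq:inv} for $h+1$, since the successors of $v_{h+1,i',j'}$ lie in
layer $2h-H$. For $h=H$, it shows that $W\in\sigma(Y)$.

We now colour $\Fc_1,\dots,\Fc_T$ in such a way that all their trees are in
$\sigma(Y)$. Suppose that this holds for~$\Fc_{\tau-1}$, and let
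$a\in P_{H+\tau}$ be a witness for (B1) with the parameters $\tau,x$. It has a
child $a'\notin\sigma(Y)$, which is therefore below no tree of~$\Fc_{\tau-1}$.
Lemma~\ref{lem:escape} yields an escaping colouring with
$\partial\Fc_{\tau-1}\le a'$. We use it for~$W_{\tau,x}$. Then
$W_{\tau,x}\le a$, and so $W_{\tau,x}$ is in $\sigma(Y)$ and in $\sigma(Y_x)$.

Suppose that a leaf of $W_{\tau,x}$ has a colour $S\notin U_\tau(x)$. The
corresponding witness for (B2) belongs to $P_{H+\tau}$ and contains only
constants from~$S$. It maps homomorphically into the path leading to this leaf,
together with the constants of~$S$. Thus it is in $\sigma(Y_x)$, a
contradiction. Hence the colourings form a strategy.
\end{proof}

\subsection{Completeness}

\begin{lem}\label{lem:complete}
If there is a strategy, then $\Gamma$ has a solution.
\end{lem}
\begin{proof}
Colour the forests $\Fc_\tau$ according to the strategy. No colour is empty,
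and so all their trees contain constants. For the variables
in~\eqref{eq:counter}, use the solution of Lemma~\ref{lem:counter}. Put
\[
\sigma(Y_x):=\bigsqcap_{1\le\tau\le T}W_{\tau,x},\qquad
\sigma(Y):=W\sqcap\bigsqcap_{x\in\Omega}\sigma(Y_x),
\]
and let $\sigma(Y_{i,j})$ be the conjunction of all $[v']_{h-1}$ such that
$1\le h\le H$ and $v'$ is a successor of~$v_{h,i,j}$. Then (A1) holds. By
Lemma~\ref{lem:succinct}, it remains to provide witnesses.

For (A2), take $[v_{h,i}]_h$, which is in the images of all variables in the
first component. Its child $[v_{h,i,j}]_{h-1}$ is not in $\sigma(Y_{i,j})$.
Indeed, it is below none of the conjuncts from $P_{h-1}$ by
Lemma~\ref{lem:dual}, and below none of the others by~\eqref{eq:heights}.

For (B1), take $W_{\tau,x}$. Its child is below no tree of $\Fc_{\tau-1}$ by
Lemma~\ref{lem:escape}, and below no other conjunct of $\sigma(Y)$
by~\eqref{eq:heights}.

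For (B2), take the shape of height $H+\tau$ with a single leaf, coloured~$S$.
It is not below~$W_{\tau,x}$, since $U_\tau(x)$ is closed under subsets. As
$S\ne\emptyset$, it is below no other conjunct of $\sigma(Y_x)$
by~\eqref{eq:heights}.
\end{proof}

By Lemmas~\ref{lem:strategy}, \ref{lem:sound}, and~\ref{lem:complete},
$\Gamma$ is solvable iff a tiling exists. Finally, Lemma~\ref{lem:sub} shows
that two dissubsumptions $C\nsq^?D$ and $C'\nsq^?D'$ are together equivalent to
\[
\langle C,D'\rangle\sqcap\langle D,C'\rangle\nsq^?\langle D,D'\rangle .
\]
We merge the dissubsumptions of $\Gamma$ one by one in this way, each time
abbreviating both sides by new variables. Together with
Theorem~\ref{thm:upper}, this proves our main result.

\begin{thm}\label{thm:main}
Disunification in \EL is \NEE-complete. It is \NEE-hard already for
conjunctions of subsumptions and a single dissubsumption $X\nsq^?Y$ between two
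variables.\qed
\end{thm}

\section{Related work}\label{sec:related}

The closest work is that of Baader, Borgwardt, and Morawska~\cite{BBM16}, from
which we take the problem and the reduction to flat conjunctions. The acyclic
sets $S_X$ in Lemma~\ref{lem:forest} are the assignments that underlie local
solutions in~\cite{BaMo10,BBM16}. Our marked nodes generalize the new atoms by
which~\cite{BBM16} solves dissubsumptions with a ground left-hand side. In the
general case, a witness must in addition avoid all other witnesses that are put
into the same variable. This is the safety condition treated in
Section~\ref{sec:upper}.

Several of our tools come from other areas. The graph $\Hc$ is a right-to-left
form of the pattern matching automaton of Aho and Corasick~\cite{AhCo75}. The
terms $N_i$ in Lemma~\ref{lem:succinct} use a device that is known from
simulation games as defender's forcing~\cite{JaSr08}. A requirement says that a
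product of trees is not simulated by another tree, and simulation problems for
products are a known source of hardness~\cite{HKV02}.
Lemma~\ref{lem:escape} is a version for trees of the correspondence between
colourings of iterated arc graphs and iterated lattices of order
ideals~\cite{PoRo81,RTWZ18}. Lemma~\ref{lem:dual} is related to the simulation
duals used in learning \EL concepts~\cite{CFJL23}. The lattice of \EL concepts
itself is studied in~\cite{Krie19}.

In the DL $\mathcal{F\!L}_0$, unification and disunification are both
\textsc{ExpTime}-complete~\cite{BaNa01,BaOk12}. Thus \EL, whose unification
problem is in \NP, has the harder disunification problem of the two. For the
modal logic $\mathsf K$, which corresponds to $\mathcal{ALC}$, undecidability
of unification has recently been announced~\cite{Pawl26}.

\section{Conclusions}\label{sec:concl}

We have shown that disunification in \EL is \NEE-complete, and that one
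dissubsumption suffices for hardness. By the nondeterministic time hierarchy
theorem, it follows that the size bound of Theorem~\ref{thm:upper} cannot be
improved to $2^{\poly(n)}$. For the same reason, the nondeterministic
polynomial reduction from dismatching to local disunification in~\cite{BBM16}
cannot be extended to general problems, even if exponential time is allowed.

Our lower bound uses a number of constants and role names that grows with the
input, and we have not determined the complexity when these symbols are fixed.
We have also not considered disunification with respect to TBoxes, where
Lemma~\ref{lem:sub} is no longer available in the form used here.

\begin{thebibliography}{99}\small

\bibitem{AhCo75} A.~V. Aho and M.~J. Corasick.
Efficient string matching: An aid to bibliographic search.
\emph{Communications of the ACM}, 18(6):333--340, 1975.

\bibitem{BBM16} F.~Baader, S.~Borgwardt, and B.~Morawska.
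Extending unification in \EL to disunification: The case of dismatching and
local disunification.
\emph{Logical Methods in Computer Science}, 12(4:1):1--28, 2016.

\bibitem{BaMo10} F.~Baader and B.~Morawska.
Unification in the description logic \EL.
\emph{Logical Methods in Computer Science}, 6(3), 2010.

\bibitem{BaNa01} F.~Baader and P.~Narendran.
Unification of concept terms in description logics.
\emph{Journal of Symbolic Computation}, 31(3):277--305, 2001.

\bibitem{BaOk12} F.~Baader and A.~Okhotin.
Solving language equations and disequations with applications to
disunification in description logics and monadic set constraints.
In \emph{Proc.\ LPAR-18}, 2012.

\bibitem{BGG97} E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich.
\emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{CFJL23} B.~ten Cate, M.~Funk, J.~C. Jung, and C.~Lutz.
SAT-based PAC learning of description logic concepts.
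In \emph{Proc.\ IJCAI}, 2023. arXiv:2305.08511.

\bibitem{FiWi65} N.~J. Fine and H.~S. Wilf.
Uniqueness theorems for periodic functions.
\emph{Proceedings of the AMS}, 16:109--114, 1965.

\bibitem{HKV02} D.~Harel, O.~Kupferman, and M.~Y. Vardi.
On the complexity of verifying concurrent transition systems.
\emph{Information and Computation}, 173(2):143--161, 2002.

\bibitem{JaSr08} P.~Jan\v{c}ar and J.~Srba.
Undecidability of bisimilarity by defender's forcing.
\emph{Journal of the ACM}, 55(1), 2008.

\bibitem{Krie19} F.~Kriegel.
The distributive, graded lattice of \EL concept descriptions and its
neighborhood relation (extended version). arXiv:1901.05919, 2019.

\bibitem{Pawl26} P.~Pawlowski.
Unification for modal logic K is undecidable. A short note.
arXiv:2612.01898, 2026.

\bibitem{PoRo81} S.~Poljak and V.~R\"odl.
On the arc-chromatic number of a digraph.
\emph{Journal of Combinatorial Theory, Series B}, 31(2):190--198, 1981.

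\bibitem{RTWZ18} D.~Rorabaugh, C.~Tardif, D.~Wehlau, and I.~Zaguia.
Iterated arc graphs. arXiv:1610.01259, 2016.

\end{thebibliography}
\end{document}
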